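# A Short Proof of Finite-Time Convergence and Feasibility for Distributed Primal Decomposition with Constraint Generation

Claude

*Autonomous unpublished manuscript*

*Abstract—* **We give a short proof of the main theorem of Camisa and Notarstefano on DiP-COGEN-MILP, a distributed algorithm for mixed-integer linear programs with $S$ coupling constraints. Suppose that the network is jointly strongly connected, that the suitably restricted convexification is feasible, and that the penalty and bounding-box parameters exceed explicit thresholds. Then the agents agree in finite time on an optimal allocation for the convexified problem, and their mixed-integer points are jointly feasible. The proof shows that the lexicographically greatest estimate ever computed is the least point of a fixed set of allocations and costs. Besides elementary arguments, it uses only linear programming duality and the fact that a polyhedron has finitely many extreme points. Two original hypotheses are not needed: uniqueness of the convexified optimum and existence of a lex-optimal solution of the reformulated master problem. The factor $S+1$ in the restriction can also be replaced by $S$.**

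## I. Introduction

When many agents share a few resources, their decision problem is often a Mixed-Integer Linear Program (MILP) with a small number of coupling constraints. A feasible point can be sought by tightening these constraints, solving a convexified problem, and repairing its solution locally.

This strategy is developed through dual decomposition in [2], and over networks in [3]. A primal decomposition version is introduced in [4] and analyzed in [5]. There, uniqueness of the convexified optimum makes it a vertex, and a theorem of Shapley–Folkman type bounds the number of agents that need a repair. Algorithms that exchange constraints are studied in [6] for a fixed list of constraints, and in [7], [8] for cuts generated online. Camisa and Notarstefano [1] combine the two lines in the algorithm DiP-COGEN-MILP. Their main result, [1, Theorem 4.4], asserts agreement and feasibility in finite time. It is stated after five auxiliary results, with the proofs omitted.

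This paper gives a complete proof of that theorem, for the same algorithm and network model, in one lemma and three short steps. The simplification comes from keeping the information that the agreed allocation is *lexicographically least*, where the earlier route retains only that it is optimal. A lexicographically least point of a set is never the midpoint of two other points of the set. Applied to the multipliers, this observation leaves only finitely many cuts. Applied to the agreed allocation, it shows that at most $S$ agents exceed their shares. No vertex of the convexified problem has to be found, so its optimum need not be unique.

The individual devices have precedents. Counting cuts by dual vertices goes back to Benders [10], and monotonicity under exchange of bases is the central idea of [6]. The exact-penalty estimate is classical; see [11] for this setting. The perturbation in the last step is the extreme-point argument for the Shapley–Folkman lemma, as in Artstein [12]. Udell and Boyd [13] use a secondary objective to select an extreme solution of a convexified problem. The factor $S$ already appears in [5], under uniqueness. Our contribution is to apply these devices directly to the point computed by the algorithm, which removes the intermediate results.

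Sections II and III recall the problem and the algorithm. Section IV contains the proof and compares it with earlier work. Section V gives an example with a non-unique optimum.

## II. Problem Set-up and Primal Decomposition

Agents $1,\dots,N$ seek a feasible point of

$$
\min_{x_1,\dots,x_N}\ \sum_i c_i^\top x_i\quad\text{subj. to}\quad \sum_i A_ix_i\le b,\qquad x_i\in X_i\ \ \forall i. \tag{1}
$$

Here $b\in\mathbb R^S$, and vector inequalities are componentwise. Each $X_i$ is nonempty and consists of the points of a compact polyhedron for which some prescribed coordinates are integer. Thus $X_i$ is a finite union of polytopes. Their vertices form a finite set $V_i$ with $\operatorname{conv}(V_i)=\operatorname{conv}(X_i)$.

In round $t$, agent $i$ hears from the agents in $\mathcal N_i^t=\{j:(j,i)\in\mathcal E^t\}$, where $\mathcal E^t$ is a set of directed edges.

*Assumption 2.1:* For every $t\ge0$, the edges in $\bigcup_{\tau\ge t}\mathcal E^\tau$ form a strongly connected digraph on $\{1,\dots,N\}$. □

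Given a restriction $\sigma\ge0$, put $\beta=b-\sigma$. The convexified problem is

$$
J^\star=\min_{z_1,\dots,z_N}\ \sum_i c_i^\top z_i\quad\text{subj. to}\quad \sum_i A_iz_i\le \beta,\qquad z_i\in\operatorname{conv}(X_i)\ \ \forall i. \tag{2}
$$

*Assumption 2.2:* Problem (2) is feasible. □

### A. Allocations and Restriction

For a penalty $R>0$ and a share $y_i\in\mathbb R^S$, let

$$
p_i(y_i)=\min\big\{c_i^\top z_i+Rv_i:\ A_iz_i\le y_i+v_i\mathbf 1,\ \ z_i\in\operatorname{conv}(X_i),\ \ v_i\ge0\big\}. \tag{3}
$$

This linear program is always feasible and bounded below. An *allocation* is a vector $y=(y_1,\dots,y_N)$ with $\sum_i y_i=\beta$. The master problem is

$$
\min\Big\{\sum_i p_i(y_i):\ y\text{ is an allocation}\Big\}. \tag{4}
$$

Writing $A_i^s$ for row $s$ of $A_i$, define $L_i\in\mathbb R^S$ and $\delta\ge0$ by

$$
L_i^s=\min_{x\in X_i}A_i^sx,\qquad \delta=\max_i\ \min_{x\in X_i}\ \max_s\,(A_i^sx-L_i^s). \tag{5}
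$$

The restriction used in [1] is $\sigma=(S+1)\delta\mathbf 1$.

### B. Preliminaries on Linear Programming

We use two textbook results [14, Chapters 2 and 4].

- A polyhedron has finitely many extreme points.
- Let $P$ be a polyhedron, and let $\min\{c^\top z: z\in P,\ Az\le a\}$ be feasible and bounded below. Then this minimum is attained and equals $\max_{\mu\ge0}\inf_{z\in P}\,[c^\top z+\mu^\top(Az-a)]$. The maximum is also attained, and the maximizers are called *Lagrange multipliers*.

Fix any Lagrange multiplier $\lambda\ge0$ of (2). It satisfies

$$
J^\star\le\sum_i c_i^\top z_i+\lambda^\top\Big(\sum_i A_iz_i-\beta\Big)\qquad\text{whenever } z_i\in\operatorname{conv}(X_i)\ \ \forall i. \tag{6}
$$

A *lexicographic order* compares points first by a linear cost and then by their coordinates in a fixed sequence. It is a total order. Every nonempty compact set has a least point, found by successive minimization. If $d\neq0$, one of $w+d$ and $w-d$ strictly precedes $w$. Hence, for any set $C$,

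$$
w\text{ is the least point of }C\ \text{ and }\ w\pm d\in C\quad\Longrightarrow\quad d=0. \tag{7}
$$

## III. The Distributed Algorithm

We now restate the algorithm of [1]. Each agent keeps an estimate $w=(y,\rho)\in\mathbb R^{NS}\times\mathbb R^N$. All agents use the same lexicographic order $\preceq$, whose cost is $\sum_i\rho_i$.

Given $\hat y_i\in\mathbb R^S$, let $\mu$ be the lexicographically least multiplier of the constraint $A_iz_i\le\hat y_i+v_i\mathbf 1$ in (3). The *cut of agent $i$ at $\hat y_i$* is the inequality

$$
\rho_i\ge f-\mu^\top y_i,\qquad\text{where } f=p_i(\hat y_i)+\mu^\top\hat y_i. \tag{8}
$$

For a set $H$ of cuts, let $w(H)$ be the $\preceq$-least point of

$$
\big\{w=(y,\rho):\ y\text{ is an allocation},\ \ \|w\|_\infty\le M,\ \ w\text{ satisfies every cut in }H\big\}. \tag{9}
$$

The only property required of a *basis* $B$ of $H$ is that $B\subseteq H$ and $w(B)=w(H)$. A subscript $[i]$ marks a quantity held by agent $i$.

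> **Distributed Algorithm DiP-COGEN-MILP** [1]
>
> **Initialization:** $B^0_{[i]}=\emptyset$ and $w^0_{[i]}=w(\emptyset)$.
>
> **Evolution:** in round $t=0,1,\dots$, agent $i$ holds $w^t_{[i]}=(y^t_{[i]},\rho^t_{[i]})$ and does the following.
>
> 1. It generates its cut $h^t_{[i]}$ at its own share $y^t_{i,[i]}$.
> 2. It forms $H^t_{[i]}=\{h^t_{[i]}\}\cup B^t_{[i]}\cup\bigcup_{j\in\mathcal N_i^t}B^t_{[j]}$.
> 3. It sets $w^{t+1}_{[i]}=w(H^t_{[i]})$ and keeps a basis $B^{t+1}_{[i]}$ of $H^t_{[i]}$.
> 4. It finds the least $\varphi\ge0$ such that some $x\in X_i$ satisfies $A_ix\le y^{t+1}_{i,[i]}+\varphi\mathbf 1$, and takes such an $x$ as $x^{t+1}_{[i]}$.

The least $\varphi$ exists because $X_i$ is compact. In [1], ties in item 4 are broken by $c_i^\top x$ and then lexicographically. The proof below allows any choice.

## IV. Analysis of DiP-COGEN-MILP

We compare all estimates with the set of allocations and costs that can be realized without penalty:

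$$
Q=\big\{(y,\rho):\ y\text{ is an allocation, and each } i\text{ has some } z_i\in\operatorname{conv}(X_i)\text{ with } A_iz_i\le y_i,\ c_i^\top z_i=\rho_i\big\}.
$$

On $Q$ we have $y_i\ge L_i$ for all $i$, and therefore $y_i\le\beta-\sum_{j\ne i}L_j$. So every $w\in Q$ satisfies $\|w\|_\infty\le M_0$, where

$$
M_0=\max_i\,\max\Big\{\|L_i\|_\infty,\ \ \Big\|\beta-\sum_{j\ne i}L_j\Big\|_\infty,\ \ \max_{x\in X_i}|c_i^\top x|\Big\}.
$$

*Lemma 4.1:* Let Assumption 2.2 hold, with $R>0$ and $M\ge M_0$. Then:

(i) as $i$ and $\hat y_i$ vary, only finitely many cuts (8) arise;

(ii) for every set $H$ of these cuts, $w(H)$ exists, has cost at most $J^\star$, and satisfies $w(H)\preceq w$ for all $w\in Q$.

*Proof:* (i) By duality, $p_i(\hat y_i)$ is the maximum of $f-\mu^\top\hat y_i$ over the polyhedron

$$
D_i=\big\{(\mu,f):\ \mu\ge0,\ \ \mathbf 1^\top\mu\le R,\ \ f\le c_i^\top x+\mu^\top A_ix\ \ \forall x\in V_i\big\},
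$$

which does not depend on $\hat y_i$. The maximizers are the pairs $(\mu,\,p_i(\hat y_i)+\mu^\top\hat y_i)$ with $\mu$ a multiplier, and they form a nonempty compact set. Thus the pair in (8) exists and is the least point of $D_i$ in the order that compares $\mu^\top\hat y_i-f$, then $\mu$, then $f$. By (7), it is one of the finitely many extreme points of $D_i$.

(ii) Every point of $Q$ satisfies every cut, because $(\mu,f)\in D_i$ and $z_i\in\operatorname{conv}(V_i)$ give

$$
f\le c_i^\top z_i+\mu^\top A_iz_i\le\rho_i+\mu^\top y_i .
$$

Hence the compact set (9) contains $Q$. It remains to find a point of cost $J^\star$ in $Q$. Take an optimal solution $z$ of (2), and set $\rho_i=c_i^\top z_i$ and $y_i=A_iz_i+\frac1N\big(\beta-\sum_jA_jz_j\big)$. ∎

### A. Convergence Result

*Theorem 4.2:* Let Assumptions 2.1 and 2.2 hold, and suppose that

$$
\sigma\ge S\delta\mathbf 1,\qquad R>\mathbf 1^\top\lambda,\qquad M\ge M_0 .
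$$

For every execution of DiP-COGEN-MILP, there are a finite time $T$ and an optimal solution $\bar y$ of (4) such that, for all $t\ge T$:

(i) $y^t_{[i]}=\bar y$ for every agent $i$;

(ii) $(x^t_{[1]},\dots,x^t_{[N]})$ is feasible for (1).

Taking $\sigma=(S+1)\delta\mathbf 1$ gives [1, Theorem 4.4], without the uniqueness part of [1, Assumption 2.2] and without [1, Assumption 4.3].

*Proof:* **Step 1: the greatest estimate reaches every agent.** We always have $w^t_{[i]}=w(B^t_{[i]})$. By Lemma 4.1(i), only finitely many estimates occur over all agents and rounds. Let $\bar w=(\bar y,\bar\rho)$ be the $\preceq$-greatest of them. If $j=i$ or $j\in\mathcal N_i^t$, then $B^t_{[j]}\subseteq H^t_{[i]}$, so

$$
w^t_{[j]}\preceq w^{t+1}_{[i]}\preceq\bar w .
$$

Thus an agent holding $\bar w$ keeps it and passes it to every agent that hears from it. The set of holders can only grow, so it is constant and nonempty from some time $T\ge1$ on. No edge of $\bigcup_{\tau\ge T}\mathcal E^\tau$ leaves this set, so it contains every agent by Assumption 2.1. Therefore $w^t_{[i]}=\bar w$ for all $i$ and all $t\ge T$.

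The cut $h^T_{[i]}$ is generated at $\bar y_i$ and is satisfied by $w^{T+1}_{[i]}=\bar w$. By (8), this means that

$$
p_i(\bar y_i)\le\bar\rho_i\qquad\text{for all } i. \tag{10}
$$

**Step 2: $\bar y$ is optimal, and $\bar w$ is the least point of $Q$.** Let $y$ be any allocation, and let $(z_i,v_i)$ solve (3) at $y_i$. Then $\sum_iA_iz_i-\beta\le(\sum_iv_i)\mathbf 1$, so (6) gives

$$
J^\star\ \le\ J^\star+(R-\mathbf 1^\top\lambda)\sum_iv_i\ \le\ \sum_ip_i(y_i). \tag{11}
$$

Now take $y=\bar y$. By (10) and Lemma 4.1(ii), the chain continues with

$$
\sum_ip_i(\bar y_i)\le\sum_i\bar\rho_i\le J^\star,
$$

so equality holds throughout. Since (11) holds for every allocation, $\bar y$ solves (4). This proves (i).

Equality also forces $v_i=0$ and $\bar\rho_i=p_i(\bar y_i)$ for every $i$. The points $z_i$ chosen at $\bar y$ therefore satisfy

$$
A_iz_i\le\bar y_i,\qquad c_i^\top z_i=\bar\rho_i. \tag{12}
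$$

Thus $\bar w\in Q$. By Lemma 4.1(ii), it is the least point of $Q$.

**Step 3: at most $S$ agents exceed their shares.** Let $\varphi_i$ be the value found in item 4 of the algorithm for the share $\bar y_i$. Since $\bar y_i\ge L_i$, definition (5) gives $\varphi_i\le\delta$. Put $F=\{i:\varphi_i>0\}$.

For $i\in F$, write the point $z_i$ of (12) as a convex combination of points of $X_i$. Choose one of them, $x_i$, with weight $\theta_i>0$, and set $u_i=\theta_i(x_i-z_i)$. Both $z_i+u_i$ and $z_i-u_i$ lie in $\operatorname{conv}(X_i)$: the first is $(1-\theta_i)z_i+\theta_ix_i$, and the second is the chosen combination with $x_i$ replaced by $z_i$. Moreover $A_iu_i\ne0$, since otherwise $A_ix_i=A_iz_i\le\bar y_i$ and $\varphi_i=0$.

Suppose that $|F|>S$. The vectors $A_iu_i\in\mathbb R^S$, $i\in F$, are then linearly dependent. Choose coefficients $\alpha_i\in[-1,1]$, not all zero, with $\sum_{i\in F}\alpha_iA_iu_i=0$. Let $d$ have $(y_i,\rho_i)$-block $\alpha_i(A_iu_i,\,c_i^\top u_i)$ for $i\in F$, and zero blocks elsewhere. Then $d\neq0$, and the $y$-blocks of $d$ sum to zero. By (12), the points $z_i\pm\alpha_iu_i$ for $i\in F$, and $z_i$ for $i\notin F$, show that $\bar w\pm d\in Q$. This contradicts (7).

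Hence $|F|\le S$. For $t\ge T$ we have $x^t_{[i]}\in X_i$ and

$$
\sum_iA_ix^t_{[i]}\ \le\ \sum_i(\bar y_i+\varphi_i\mathbf 1)\ \le\ b-\sigma+S\delta\mathbf 1\ \le\ b .
$$

This proves (ii). ∎

### B. Comparison with Previous Work

Since [1] omits its proofs, we compare with the route laid out there, completed by the published results in [5], [6], [8]. The thesis [9] also treats distributed primal decomposition for MILPs. We have not been able to examine its proofs, and the comparison does not cover it.

*Finitely many cuts.* The route of [1] represents $p_i$ by affine pieces, describes the multiplier set at each share, and matches its vertices with the pieces [1, Lemmas 3.1 and 4.1, Corollary 4.2]. Here one application of (7) to the fixed polyhedron $D_i$ replaces all three results.

*Agreement.* The analyses in [6], [8] first establish a limit at each node and then show that the limits coincide, in [6] by following time-dependent paths. Step 1 follows a single value, as in max-consensus, and obtains both conclusions together.

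*Optimality.* The chain (11) gives optimality and exactness of the penalty at once. No separate relaxation lemma [1, Lemma 2.3] or equivalence lemma [5, Lemma II.2] is needed.

*Feasibility.* The feasibility result [1, Proposition 2.4], proved in a sharper form in [5, Theorem IV.2], passes from an optimal allocation to the unique solution of (2). It then invokes a theorem on the vertices of (2) [5, Proposition II.1]. Step 3 perturbs the allocation itself and needs neither uniqueness nor that theorem.

## V. Numerical Example

The following instance shows that, without uniqueness, optimality of the allocation alone does not imply feasibility. Take

$$
N=8,\qquad S=2,\qquad X_i=\{0,1\},\qquad c_i=0,\qquad A_ix=(x,-x),\qquad b=(7,-1).
$$

Problem (1) asks for $1\le\sum_ix_i\le7$. Here $L_i=(0,-1)$ and $\delta=1$. The restriction of [1] gives $\beta=(4,-4)$, so every $z\in[0,1]^8$ with $\sum_iz_i=4$ solves (2).

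The allocation $y_i=(\tfrac12,-\tfrac12)$ has cost zero and is optimal for (4). At this share, both points of $X_i$ need violation $\tfrac12$. The tie-breaking rule of [1] returns $x_i=0$ for all $i$, which is infeasible.

The algorithm does not settle on this allocation. Theorem 4.2 applies with $\lambda=0$, any $R>0$, any $M\ge4$, and any network satisfying Assumption 2.1. The set $Q$ consists of the points with $\rho=0$ and $y_i=(z_i,-z_i)$, where $z$ solves (2). If the coordinates are ordered by agent, its least point corresponds to $z=(0,0,0,0,1,1,1,1)$. The agents eventually return $x=z$, which is feasible.

## VI. Conclusions

We have proved finite-time agreement and feasibility for DiP-COGEN-MILP on jointly strongly connected networks. The proof requires only that (2) be feasible, with $\sigma\ge S\delta\mathbf 1$, $R>\mathbf 1^\top\lambda$ and $M\ge M_0$. The lexicographic rules already present in the algorithm make the set of cuts finite, force agreement, and leave at most $S$ agents above their shares.

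## References

Numbered results of [5] refer to its arXiv version.

[1] A. Camisa and G. Notarstefano, "Primal decomposition and constraint generation for asynchronous distributed mixed-integer linear programming," in *European Control Conference*, 2019.

[2] R. Vujanic, P. Mohajerin Esfahani, P. J. Goulart, S. Mariéthoz, and M. Morari, "A decomposition method for large scale MILPs, with performance guarantees and a power system application," *Automatica*, vol. 67, pp. 144–156, 2016.

[3] A. Falsone, K. Margellos, and M. Prandini, "A distributed iterative algorithm for multi-agent MILPs: finite-time feasibility and performance characterization," *IEEE Control Systems Letters*, vol. 2, no. 4, pp. 563–568, 2018.

[4] A. Camisa, I. Notarnicola, and G. Notarstefano, "A primal decomposition method with suboptimality bounds for distributed mixed-integer linear programming," in *IEEE Conference on Decision and Control*, 2018; arXiv:1811.03657.

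[5] A. Camisa, I. Notarnicola, and G. Notarstefano, "Distributed primal decomposition for large-scale MILPs," *IEEE Transactions on Automatic Control*, vol. 67, 2022; arXiv:2010.14446.

[6] G. Notarstefano and F. Bullo, "Distributed abstract optimization via constraints consensus: Theory and applications," *IEEE Transactions on Automatic Control*, vol. 56, no. 10, pp. 2247–2261, 2011.

[7] M. Bürger, G. Notarstefano, and F. Allgöwer, "A polyhedral approximation framework for convex and robust distributed optimization," *IEEE Transactions on Automatic Control*, vol. 59, 2014; arXiv:1303.6092.

[8] A. Testa, A. Rucco, and G. Notarstefano, "Distributed mixed-integer linear programming via cut generation and constraint exchange," arXiv:1804.03391, 2018.

[9] A. Camisa, *Distributed Large-scale Mixed-Integer Optimization with Application to Energy and Multi-robot Networks*, Ph.D. thesis, Università di Bologna, 2021.

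[10] J. F. Benders, "Partitioning procedures for solving mixed-variables programming problems," *Numerische Mathematik*, vol. 4, pp. 238–252, 1962.

[11] I. Notarnicola and G. Notarstefano, "Constraint coupled distributed optimization: a relaxation and duality approach," arXiv:1711.09221, 2017.

[12] Z. Artstein, "Discrete and continuous bang-bang and facial spaces, or: Look for the extreme points," *SIAM Review*, vol. 22, pp. 172–185, 1980.

[13] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," *Computational Optimization and Applications*, vol. 64, pp. 355–378, 2016.

[14] D. Bertsimas and J. N. Tsitsiklis, *Introduction to Linear Optimization*. Athena Scientific, 1997.
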